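# Unstable directions and entropy production in inhibitory networks of concave and convex neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations suggest that each neuron with a convex rise function adds about one positive Lyapunov exponent (LE) to an inhibitory spiking network. We prove this rule for oscillating integrate-and-fire neurons with strictly concave or strictly convex rise functions, instantaneous inhibitory pulses and bounded voltages. In every ergodic state in which some neuron influences all others, directly or indirectly, $N_X$ convex neurons give exactly $N_X$ or $N_X-1$ positive LEs. Two convex neurons thus always make such a state unstable, whereas one may fail to. The proof represents perturbations by a random walk that runs backward in time on concave neurons and forward on convex ones. The walk also shows that the mean-field estimate bounds the sum of the positive LEs from above, with an explicit error. This sum equals the Kolmogorov–Sinai entropy of any physical measure that has the above connectivity and avoids the discontinuities. Finally, we treat random networks of $N$ leaky and anti-leaky neurons with large indegree $K$ and balanced scaling. With high probability over the graph, the sum is $N_X|\gamma_X|-O(N\ln K/\sqrt K)$ in every ergodic state, where $|\gamma_X|$ is the anti-leak rate. For almost every initial condition, the record of the spikes and of the neurons they affect cannot be compressed below this rate.

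## I. Introduction

Recurrent inhibition that balances a strong excitatory drive can make deterministic neurons fire irregularly [1]. Whether such activity is chaotic decides whether the network retains or overwrites information stored in spike times. The relevant quantities are the number of positive Lyapunov exponents (LEs) and the rate of entropy production. Chaos is called extensive if both grow in proportion to the number of neurons.

In spiking networks, extensive chaos has been found numerically [2–4]. Analytical theories of the full Lyapunov spectrum have recently appeared for rate networks [5,6]. Among rigorous results, ref. [7] constructs a physical measure with one positive LE for inhibitory units coupled to an Anosov flow. Ref. [8] shows that inhibitory integrate-and-fire networks are stable if all rise functions are concave, because each spike replaces perturbations by weighted averages.

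Manz, Goedeke and Memmesheimer [9] mixed concave leaky integrate-and-fire (LIF) neurons with convex anti-leaky (XIF) ones. They observed about one positive LE per XIF neuron and conjectured the same for general concave and convex rise functions. They also found that a single-neuron mean-field theory approximates the spectrum, and that the unstable and stable covariant Lyapunov vectors (CLVs) stay close to the XIF and LIF coordinates. Their exact result on the spectrum is a formula for the sum of all LEs. The averaging argument of ref. [8] fails in mixed networks, since the Jacobians have negative entries in both directions of time.

Here we show that averaging is restored if perturbations of concave neurons are prescribed in the past and those of convex neurons in the future. Perturbations are then harmonic functions of a random walk on the spike raster. From this we obtain the number of positive LEs (Theorem 1), two-sided bounds on their sum (Theorem 2) and its relation to entropy (Theorem 3). For random LIF/XIF networks with balanced scaling, large indegree and a fixed positive fraction of XIF neurons, we prove extensive chaos without assumptions on the spike statistics. We also prove that the mean-field spectrum and the confinement of the CLVs become exact per neuron as the indegree grows (Theorem 4).

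Several tools are borrowed. Key [10] and Bolthausen and Goldsheid [11] related LEs to the transience of random walks in random environments, and our first-passage matrices are of the kind used in ref. [11]. A similar splitting into forward and backward states underlies the Wiener–Hopf factorization of Markov chains [12,13]. Our determinant formula is an analogue of Thouless' formula [14], and we evaluate it with a standard product over return probabilities [15]. The entropy arguments adapt ideas from refs. [16–19] to discontinuous, noninvertible dynamics.

## II. Networks with two types of rise function

We consider $N$ neurons whose voltages obey
$$
\dot V_i=f_i(V_i)+h_i(V_i^-)\sum_k C_{il_k}\,\delta(t-t_k). \tag{1}
$$
The $k$th spike in the network is sent by neuron $l_k$ at the time $t_k$ at which its voltage reaches $1$. That voltage is then reset to $0$. The weights satisfy $C_{ij}\le0$ and $C_{ii}=0$. As in ref. [9], a cutoff $v_i\in[-\infty,0]$ may block inputs: $h_i(V)=1$ for $V\ge v_i$ and $h_i(V)=0$ otherwise. An input is *effective* if it changes the voltage. Neurons that reach threshold simultaneously are processed in the order of their indices, and one that has meanwhile been inhibited does not fire.

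The $f_i$ are continuously differentiable. There is a set $L$ of $N_L$ *concave* neurons with $f_i'<0$, and the remaining set $X$ consists of $N_X$ *convex* neurons with $f_i'>0$. We assume that the trajectories starting in $[0,1)^N$ stay in a compact box $\Omega=\prod_i[m_i,1]$ on which all $f_i$ are positive. Throughout, we only consider trajectories that stay in $\Omega$. Neuron $i$ has the free period $T_i=1/\rho_{\mathrm{free},i}=\int_0^1dV/f_i(V)$, and none of its interspike intervals is shorter.

LIF and XIF neurons have $f_i(V)=I_i-\gamma_iV$, with $\gamma_i>0$ and $\gamma_i<0$ respectively. The networks of ref. [9] satisfy our assumption. An XIF voltage stays above $v_i-\max_j|C_{ij}|$, where $f_i$ is required to be positive. An LIF voltage stays above $-\sum_j|C_{ij}|/(1-e^{-\gamma_iT_j})$.

The *itinerary* $w_T$ lists, for each spike in $(0,T]$ in order, its sender and the neurons in which it is effective. It contains no spike times. A *stationary state* is an ergodic invariant probability measure $\mu$, for example a periodic orbit. We use its natural extension, so that trajectories are defined for all $t\in\mathbb R$, and write $\rho_i$ for its firing rates.

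## III. Perturbations and a random walk in time

### A. Single spike gains

We use the phases $\phi_i=\int_0^{V_i}dV/f_i(V)$. They advance at unit speed, so phase perturbations are constant between spikes. Let $z(k)\in\mathbb R^N$ be the perturbation after spike $k$. Appendix A shows that
$$
z_i(k)=a_{ik}z_i(k-1)+(1-a_{ik})z_{l_k}(k-1). \tag{2}
$$
The *gain* is $a_{ik}=f_i(V_i^-)/f_i(V_i^-+C_{il_k})$ for an effective input. Otherwise, and in particular for the sender, $a_{ik}=1$. Effective inputs have $a_{ik}<1$ on $L$ and $a_{ik}>1$ on $X$.

Let $M_T$ be the matrix that propagates Eq. (2) over $(0,T]$. At a discontinuity, this is the derivative of the branch that the trajectory follows. The spike counts per unit time and the $|\ln a_{ik}|$ are bounded. By Oseledets' theorem [20], each stationary state therefore has LEs $\lambda_1\ge\dots\ge\lambda_N$. The solution $z=(1,\dots,1)$, a time shift, gives a trivial zero LE.

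The mean-field approximation drops the last term of Eq. (2). It assigns to neuron $i$ the exponent
$$
\lambda_i^{\mathrm{mf}}=\lim_{T\to\infty}\frac{G_i(T)}{T},\qquad G_i(T)=\sum_{0<t_k\le T}\ln a_{ik}.
$$
For an LIF or XIF neuron, $\ln f_i(V_i)$ is bounded and has slope $-\gamma_i$. It jumps by $-\ln a_{ik}$ at inputs and by $\gamma_iT_i$ at resets. If the neuron fires $n_i(T)$ times, then
$$
G_i(T)=-\gamma_iT+\gamma_iT_i\,n_i(T)+O(1). \tag{3}
$$
This gives the expression $\lambda_i^{\mathrm{mf}}=-\gamma_i(1-\rho_i/\rho_{\mathrm{free},i})$ of ref. [9].

### B. The walk

Introduce a node $(i,k)$ for each neuron $i$ and spike $k$. Attach to it the value $y_{ik}=z_i(k)$ if $i\in L$ and $y_{ik}=z_i(k-1)$ if $i\in X$. Put
$$
p_{ik}=1-e^{-|\ln a_{ik}|}\in[0,1).
$$
We solve Eq. (2) for $z_i(k-1)$ when $i\in X$, and use $z_{l_k}(k)=z_{l_k}(k-1)$. This gives the equivalent system
$$
y_{ik}=p_{ik}\,y_{l_kk}+(1-p_{ik})\times
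\begin{cases}y_{i,k-1},&i\in L,\\ y_{i,k+1},&i\in X.\end{cases} \tag{4}
$$
The coefficients define a Markov chain on the nodes. With probability $p_{ik}$, a walker at $(i,k)$ *jumps* to the sender's node $(l_k,k)$. Otherwise it *steps* along its neuron, backward in time on $L$ and forward in time on $X$.

Take a window with spikes $k=1,\dots,n$. The boundary values $y_{i0}$ for $i\in L$ and $y_{i,n+1}$ for $i\in X$ form the vector $b=(z_L(0),z_X(n))$.

**Lemma 1.** *Each $b$ belongs to exactly one solution of Eq. (2). Its value at a node is the expected boundary value at which a walker started there leaves the window. In particular, $(z_L(n),z_X(0))=Sb$ for a stochastic matrix $S$.*

*Proof.* From every node, the walker can leave by stepping only, so it leaves almost surely. Its transition matrix $P$, restricted to the window, thus satisfies $P^m\to0$. Hence $I-P$ is invertible, and $(I-P)^{-1}=\sum_mP^m$ gives the stated solution of Eq. (4). ∎

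The lemma holds for any positive gains that are at most $1$ on $L$, at least $1$ on $X$, and equal to $1$ for the sender. Reversing time replaces $a_{ik}$ by $1/a_{ik}$ in Eq. (2) and so exchanges $L$ and $X$. We will use this symmetry repeatedly.

## IV. Growth of perturbations

### A. Number of unstable directions

In a stationary state, call a synapse *active* if it transmits effective inputs with positive probability. A *component* is a strongly connected component of the graph of active synapses. It is *driven* if an active synapse enters it from outside, and *autonomous* otherwise. There is exactly one autonomous component if and only if some neuron reaches all others along active synapses. We then call the state *connected*. Connected states may contain silent neurons.

**Theorem 1.** *In every stationary state, the Lyapunov spectrum is the union of contributions from the components. A component with $n_L$ concave and $n_X$ convex neurons contributes as follows.*

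*(a) If it is driven, it contributes $n_X$ positive and $n_L$ negative LEs.*

*(b) If it is autonomous and has neurons of one type only, it contributes one zero LE. Its other LEs are negative for concave neurons and positive for convex ones.*

*(c) If it is autonomous and mixed, it contributes $n_X-1$ positive LEs, $n_L-1$ negative LEs, a zero LE and one further exponent $\lambda_*$. The time coordinate of a walker in the component almost surely tends to $-\infty$ if $\lambda_*>0$, tends to $+\infty$ if $\lambda_*<0$, and is unbounded in both directions if $\lambda_*=0$.*

*In particular, a connected state has $N_X$ or $N_X-1$ positive LEs, and $N_L$ or $N_L-1$ negative LEs.*

The proof is in App. B. The theorem requires neither weak coupling nor a large or random network. It implies that every connected state with $N_X\ge2$ is linearly unstable, including every connected periodic orbit.

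### B. Sum of the positive exponents

Write $\Lambda=\sum_i\max(\lambda_i,0)$ and $\Lambda_{\mathrm{mf}}=\sum_{i\in X}\lambda_i^{\mathrm{mf}}$. Let
$$
D_T=|\det (M_T)_{XX}|
$$
be the modulus of the minor belonging to the convex neurons. Let $P_T$ be the transition matrix of the walk in $(0,T]$, and let $g_i\in[2,\infty]$ be the length of the shortest directed cycle of synapses through neuron $i$. With sums over the spikes in $(0,T]$ and empty maxima set to zero, define
$$
\Delta_T=\min\Big\{\sum_{k:\,l_k\in X}\max_{j\in L}|\ln a_{jk}|,\ \ \sum_{k:\,l_k\in L}\max_{i\in X}\ln a_{ik},\ \ \sum_{i=1}^N\frac{|G_i(T)|}{g_i}\Big\}. \tag{5}
$$

**Theorem 2.** *For every trajectory and every $T$,*
$$
D_T^2\le\det(I+M_T^\top M_T)\le2^ND_T^2, \tag{6}
$$
$$
\ln D_T=\sum_{i\in X}G_i(T)+\ln\det(I-P_T), \tag{7}
$$
$$
-\Delta_T\le\ln\det(I-P_T)\le0. \tag{8}
$$
*In every stationary state, $T^{-1}\ln D_T\to\Lambda$ almost surely. With $\Delta=\lim\Delta_T/T$,*
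$$
\Lambda_{\mathrm{mf}}-\Delta\le\Lambda\le\Lambda_{\mathrm{mf}}. \tag{9}
$$

The proof is in App. C. The determinant in Eq. (7) is the entire correction to mean-field theory. It comes from closed paths of the walker, which must visit both types of neuron. The correction is small for weak synapses because Eq. (5) charges each spike for only one target, whereas $\Lambda_{\mathrm{mf}}$ counts all of its convex targets.

Let $\ell_i$ be an upper bound for $|\ln a_{jk}|$ over the spikes $k$ of neuron $i$ and its concave targets $j$. The first term in Eq. (5) gives
$$
\sum_{i\in X}(\lambda_i^{\mathrm{mf}}-\rho_i\ell_i)\le\Lambda\le\sum_{i\in X}\lambda_i^{\mathrm{mf}}. \tag{10}
$$
Ref. [9] uses $\gamma_X=-100\,\mathrm s^{-1}$, $I_L/\gamma_L=-I_X/\gamma_X=2$ and weights $-0.2$. Then $|\gamma_X|T_X=\ln1.5$, and we can take $\ell_i=\ln1.2$. For any graph and any stationary state with mean XIF rate $\bar\rho$,
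$$
100\,\mathrm s^{-1}-\bar\rho\ln1.8\ \le\ \Lambda/N_X\ \le\ 100\,\mathrm s^{-1}-\bar\rho\ln1.5. \tag{11}
$$
At the rate $26.1\,\mathrm s^{-1}$ estimated there, $\Lambda/N_X$ lies between $84.6$ and $89.5\,\mathrm s^{-1}$.

### C. A single convex neuron

If $X=\{i\}$, Theorem 1 gives $\Lambda=\lambda_1$. By Eq. (10), one convex neuron produces a positive LE whenever $\lambda_i^{\mathrm{mf}}>\rho_i\ell_i$. With the parameters of Eq. (11), this holds in networks of any size if the XIF neuron fires fewer than $170$ times per second.

Some condition is needed, as the following example shows. It is proved in App. D.

**Proposition 1.** *Couple one XIF neuron with cutoff $0$ and $N-1\ge1$ identical LIF neurons without cutoff all-to-all, with a common weight $C<0$ and $I_L/\gamma_L=-I_X/\gamma_X=2$. Suppose that $\rho_{\mathrm{free},X}>(N-1)\rho_{\mathrm{free},L}$ and that $|C|$ is sufficiently small. Then in every stationary state all neurons fire and $\Lambda_{\mathrm{mf}}>0$, but all nontrivial LEs are negative.*

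The simulations of ref. [9] suggested that the trivial LE replaces a negative one when LIF neurons are in the majority. Proposition 1 shows that this is not general. What decides is the direction in which the walker escapes.

## V. Entropy production

A positive LE alone does not imply that information is produced, since it may belong to an unstable periodic orbit. The next result concerns Lebesgue-typical initial conditions.

We call a stationary state $\mu$ *physical* if it has two properties. First, for a set of initial conditions of positive volume, called the basin, time averages of continuous functions converge to their $\mu$-averages. Second, $\mu$-almost no trajectory has simultaneous threshold crossings or an input arriving exactly at a cutoff. We write $h_{\mathrm{KS}}$ for the Kolmogorov–Sinai entropy per unit time.

**Theorem 3.** *(a) For each integer $T\ge1$, let $\pi_T$ be any probability distribution on finite words. For Lebesgue-almost every initial condition and all sufficiently large $T$,*
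$$
-\ln\pi_T(w_T)\ge\ln D_T-2\ln T. \tag{12}
$$

*(b) Every stationary state satisfies $h_{\mathrm{KS}}\le\Lambda$.*

*(c) Every physical state satisfies $h_{\mathrm{KS}}\ge\Lambda_{\mathrm{mf}}-\Delta$. If it is connected, then $h_{\mathrm{KS}}=\Lambda$.*

The proof is in App. E. By Kraft's inequality, part (a) says that no prefix code stores a typical itinerary in fewer than $\ln D_T-2\ln T$ nats. It assumes no invariant measure. Parts (b) and (c) are Ruelle's inequality [16] and Pesin's identity [17] for these networks. If all neurons fire, the past spike times determine the voltages, so $h_{\mathrm{KS}}$ is the entropy of the spike trains themselves.

If no input is ever blocked, the itinerary is just the order of firing. Consider LIF and XIF neurons started in $[0,1)^N$, and put $c_i=\sum_j|C_{ij}|$. Suppose that for some $f_*>0$ and all $i$,
$$
f_i\ge f_*\ \text{ on }[-c_i,1],\qquad c_i\le\tfrac12f_*\min_jT_j. \tag{13}
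$$
Then $V_i\ge-c_i$ at all times, and all rates are at least $f_*/2$ (App. D). Cutoffs $v_i\le-c_i$ therefore never block an input. The second term in Eq. (5) leaves the gains between convex neurons untouched, and these satisfy $\ln a_{ik}\ge|\gamma_iC_{il_k}|/f_i(1)$. Hence
$$
\liminf_{T\to\infty}\frac{\ln D_T}{T}\ge\frac{f_*}{2}\sum_{i,j\in X}\frac{|\gamma_iC_{ij}|}{f_i(1)}.
$$
In this regime, each synapse between XIF neurons adds a definite amount to a lower bound on the information rate of the firing order, on any graph.

## VI. Large random networks

We now take LIF and XIF neurons on the graph ensemble of ref. [9]. Each neuron independently chooses $K$ presynaptic partners uniformly among the other $N-1$ neurons. The types may be assigned arbitrarily, even after the graph is drawn. Both results of this section are proved in App. F.

### A. Balanced scaling

Fix $\gamma_L>0>\gamma_X$, $J>0$, $0<b_1<b_2$ and a finite XIF cutoff $v\le0$. The LIF neurons have no cutoff. Let all synapses have weight $C=-J/\sqrt K$, and let the drives $I_L$ and $I_X$ lie in $[b_1\sqrt K,b_2\sqrt K]$.

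Let $\Pi^u$ and $\Pi^s$ be the orthogonal projectors, in voltage coordinates, onto the spans of the unstable and the stable CLVs. Angular brackets denote time averages.

**Theorem 4.** *There are constants $c$ and $K_0$, depending only on the fixed parameters, such that for $K_0\le K<N$ the graph has the following properties with probability at least $1-e^{-8\ln^2N}$.*

*(a) For every trajectory, all limit points of $T^{-1}\ln D_T$ as $T\to\infty$ lie in the interval*
$$
\Big[\,N_X|\gamma_X|-cN\frac{\ln K}{\sqrt K},\ \ N_X|\gamma_X|\,\Big]. \tag{14}
$$
*So do $\Lambda$ for every stationary state and $h_{\mathrm{KS}}$ for every physical state.*

*(b) In every stationary state,*
$$
\sum_{i\le N_X}|\lambda_i+\gamma_X|+\sum_{i>N_X}|\lambda_i+\gamma_L|\le cN\frac{\sqrt{\ln K}}{K^{1/4}}, \tag{15}
$$
$$
\sum_{j\in L}\langle\Pi^u_{jj}\rangle+\sum_{i\in X}\langle\Pi^s_{ii}\rangle\le cN\frac{\sqrt{\ln K}}{K^{1/4}}. \tag{16}
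$$

Suppose that XIF neurons form a fixed positive fraction of the network and that $K$ is large. By Theorem 3(a), almost every initial condition then produces information at a rate of order $N$ or more. By Theorem 3(b), no stationary state has an entropy rate above $N_X|\gamma_X|$. The lower and upper bounds agree to leading order as $K\to\infty$. Eqs. (15) and (16) establish, per neuron and in this limit, the two-level spectrum and the confinement of the CLVs observed in ref. [9].

### B. Fixed indegree

For fixed $K$ and large $N$, the simulated spectrum differs from the mean-field spectrum [9]. The mean-field value of the sum of its positive part nevertheless becomes exact per neuron, even for strong synapses.

**Proposition 2.** *Let $2\le K<N$. With probability at least $1-4\ln N/\sqrt N$, the graph has the following property. For all LIF and XIF parameters and weights allowed in Sec. II, every stationary state satisfies*
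$$
0\le\Lambda_{\mathrm{mf}}-\Lambda\le\Delta\le(1+2\ln K)\max_i|\gamma_i|\,\frac{N}{\ln N}.
$$

## VII. Discussion

In the networks considered here, the curvature of a neuron's rise function determines the direction of time in which its perturbations are averaged. This fixes the signs of all LEs of a connected state except one. It also explains why a theory that ignores the spread of perturbations predicts the entropy so well. Spreading changes the sum of the positive LEs only through closed paths of the walker, and these carry little weight if synapses are weak or short cycles are rare.

Ref. [9] proposed choosing the numbers of LIF and XIF neurons to build reservoirs with prescribed numbers of stable and unstable directions. Theorem 1 justifies this up to one direction in connected states. In a driven component the count is exact.

We have not proved that a physical state exists or is unique. Theorem 3(c) and the last claim of Theorem 4(a) apply to any that does, and the other results do not need one. Theorem 4 also does not assert that the activity is asynchronous or that both populations fire. When the cutoff blocks inputs, part of the information in the itinerary may lie in the pattern of blocked inputs rather than in the firing order.

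We have assumed instantaneous synapses and one sign of curvature per neuron. A quadratic integrate-and-fire neuron [2] has gains on both sides of $1$, so the walker would have no fixed direction on it. Counting the unstable directions of such networks needs a further idea.

## Appendices

### A. Finite and infinitesimal perturbations

Let $F^T$ be the time-$T$ map in phase coordinates. A *cylinder* is the set of initial conditions with a given itinerary $w_T$.

Between spikes $k$ and $k+1$, the quantity $\theta_i(k)=\phi_i(t)-t$ is constant. The sender $l=l_k$ satisfies
$$
t_k=T_l-\theta_l(k-1),\qquad\theta_l(k)=\theta_l(k-1)-T_l.
$$
An effective input acts on the phase of neuron $i$ by a $C^1$ map $\psi$. This map is defined on a compact interval and has slope $f_i(V)/f_i(V+C_{il})$. Thus
$$
\theta_i(k)=\psi\big(\theta_i(k-1)+t_k\big)-t_k.
$$
Take a second trajectory from the same cylinder, marked by tildes, and put $z(k)=\tilde\theta(k)-\theta(k)$. Then $\tilde t_k-t_k=-z_l(k-1)$, and the mean value theorem gives
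$$
z_i(k)=\bar a_{ik}\big[z_i(k-1)-z_l(k-1)\big]+z_l(k-1),
$$
where $\bar a_{ik}$ is a value of $\psi'$. For the sender and for unaffected neurons, $z_i$ does not change.

Finite differences therefore obey Eq. (2) exactly, with gains $\bar a_{ik}$ to which Lemma 1 applies. This has two consequences.

(A1) On each cylinder, $F^T$ is Lipschitz and
$$
F^T(\tilde\phi)-F^T(\phi)=M_T(\phi)(\tilde\phi-\phi)+o(|\tilde\phi-\phi|)
$$
uniformly. This holds because the $\bar a_{ik}$ are bounded and $\psi'$ is uniformly continuous.

(A2) Two trajectories from one cylinder coincide if their concave phases agree at time $0$ and their convex phases agree at time $T$. This is Lemma 1 with $b=0$.

### B. Number of unstable directions

We use two standard facts about stationary matrix products that are bounded, together with their inverses, over unit times [20]. The spectrum of a block triangular product is the union of the spectra of its diagonal blocks. The top exponent of a product $A(0,t)$ is $\inf_{m\in\mathbb N}m^{-1}\mathbb E\ln\|A(0,m)\|$, by Kingman's theorem. In particular, the top exponent is negative if $\|A\|\le1$ always and $\|A(0,m)\|<1$ with positive probability for some $m$. We take the maximal absolute row sum as the norm.

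With a suitable order of the components, $M_T$ is block triangular, so it suffices to treat one component. Its block is given by Eq. (2) with $z_j=0$ outside the component. This corresponds to killing the walker when it jumps out. In this appendix, $L$ and $X$ denote the concave and convex neurons of the component.

*Step 1: an invariant subspace.* A walker started at time $t$ begins at the last spike at or before $t$ if it is on a concave neuron, and at the first spike after $t$ otherwise. It *reaches time $s$* when it first arrives at a node with $t_k\le s$. For $s\le t$, this happens on a concave neuron if it happens at all.

For $i,j\in L$ and $s\le t$, let $A_{ij}(s,t)$ be the probability that a walker started on $i$ at time $t$ reaches time $s$ on $j$. For $i\in X$, let $R_{ij}(t)$ be the probability that a walker started on $i$ at time $t$ reaches time $t$ on $j$. Both matrices are substochastic and stationary. The strong Markov property gives
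$$
A(s,t')=A(t,t')A(s,t),\qquad s\le t\le t'.
$$
For $\xi\in\mathbb R^L$, assign to each node after time $s$ the expectation of $\xi_j$, where $j$ is the neuron on which the walker reaches time $s$. Count zero if it never does. These values solve Eq. (4), and the corresponding perturbation satisfies
$$
z_L(t)=A(s,t)\xi,\qquad z_X(t)=R(t)z_L(t).
$$
The graph $W(t)$ of $R(t)$ is therefore an invariant subspace of dimension $n_L$. On it, $\|z\|_\infty=\|z_L\|_\infty$. The $n_L$ exponents of $A$ are thus part of the spectrum. Let $\kappa\le0$ be the largest of them.

*Step 2: communication.* Call an interval *rich* if it splits into $N$ consecutive parts, in each of which every active synapse transmits an effective input. By ergodicity, each active synapse does so at arbitrarily early and late times. So $(s,t]$ is almost surely rich when $t$ is large enough.

A walker started at the right end of a rich interval can traverse any chain of at most $N$ active synapses, from receiver to sender, without reaching the left end. Indeed, suppose that after $m$ jumps it is later than the first $N-m$ parts. On a concave neuron, it steps back to a suitable input in part $N-m$ and jumps. On a convex neuron, it steps forward to a suitable input and jumps. In either case it is then later than the first $N-m-1$ parts. All these moves have positive probability.

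If $(s,t]$ is rich, the walker can thus get to any concave neuron of the component and step along it to time $s$. So all entries of $A(s,t)$ are positive. In a driven component the walker can also be killed first, so all row sums are below $1$.

*Step 3: counting.* In a driven component, Step 2 gives $\kappa<0$, so there are $n_L$ negative LEs. Time reversal gives $n_X$ positive ones. This proves (a).

In any component, the row of the exterior square $\wedge^2A$ indexed by $i<i'$ has absolute sum
$$
\sum_{j<j'}|A_{ij}A_{i'j'}-A_{ij'}A_{i'j}|\le\sum_{j\ne j'}A_{ij}A_{i'j'}\le1-\sum_jA_{ij}A_{i'j}.
$$
Hence $\|\wedge^2A\|\le1$, with strict inequality on rich intervals. If $n_L\ge2$, the two largest exponents of $A$ therefore have a negative sum. It follows that at least $n_L-1$ LEs are negative, and by time reversal at least $n_X-1$ are positive. In an autonomous component, the constant vector supplies a zero LE. This proves (b) and the count in (c).

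*Step 4: the remaining exponent.* Let the component be autonomous and mixed. We first show that $\lambda_*<0$ if and only if $\kappa<0$.

If $\kappa<0$, there are $n_L$ negative LEs, so $\lambda_*<0$. Conversely, if $\lambda_*<0$, the stable Oseledets subspace has dimension $n_L$. Apply Lemma 1 on $(0,T]$ to a solution in this subspace and let $T\to\infty$. Since $z_X(T)\to0$, we obtain $z_X(0)=R(0)z_L(0)$. The stable subspace is therefore contained in $W(0)$, and equal to it by dimension. So $\kappa<0$.

Next, the walk is irreducible. To reach a given node on a concave neuron, the walker moves to a convex neuron and steps far into the future. It then uses Step 2 to land on the target neuron later than the target node, and steps back to it. Convex targets follow by time reversal. Almost sure statements about the walker's limiting behavior thus do not depend on where it starts.

There are now two cases. Suppose first that $A(s,t)$ is almost surely stochastic for all integers $s<t$. Then $\kappa=0$, and the walker almost surely reaches arbitrarily early times.

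Otherwise, some $A(0,t)$ has a row sum below $1$ with positive probability. If in addition $(t,t']$ is rich, all row sums of $A(t,t')A(0,t)$ are below $1$. Hence $\kappa<0$. By stationarity, $\|A(s,0)\|\to0$ in probability as $s\to-\infty$, and also almost surely because this norm is monotone in $s$. The walker's time is then almost surely bounded below. An irreducible walk with this property is transient, so its time tends to $+\infty$.

The walker thus escapes to $+\infty$ if $\lambda_*<0$, and reaches arbitrarily early times if $\lambda_*\ge0$. Together with the time-reversed statement, this proves (c). ∎

We record a consequence for App. E. In a driven component, $\kappa<0$ and its time-reversed counterpart show that the walker's time is almost surely bounded while it remains in the component. Since it leaves every bounded window, it almost surely leaves the component. In a connected state it therefore ends up in the unique autonomous component. This gives:

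(B1) In a connected state, either walkers from all nodes almost surely reach arbitrarily early times, or walkers from all nodes almost surely reach arbitrarily late times.

### C. Sum of the positive exponents

We drop the subscript $T$ on $M$, $D$ and $P$, and let the window contain $n$ spikes.

*Proof of Eq. (6).* The pairs $(z(0),z(n))$ form an $N$-dimensional subspace of $\mathbb R^{2N}$. Parametrized by $z(0)$, it has Gram determinant $\det(I+M^\top M)$. Parametrized by the vector $b$ of Lemma 1, it has Gram determinant $\det(I+S^\top S)$. The map $z(0)\mapsto b$ has determinant $\pm D$, so
$$
\det(I+M^\top M)=D^2\det(I+S^\top S).
$$
Since $S$ is stochastic, $\operatorname{tr}S^\top S\le N$. By the inequality of arithmetic and geometric means, the last determinant lies between $1$ and $2^N$.

If $\sigma_i$ are the singular values of $M$, the left side equals $\prod_i(1+\sigma_i^2)$. In a stationary state $T^{-1}\ln\sigma_i\to\lambda_i$, so $T^{-1}\ln D\to\Lambda$.

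*Proof of Eq. (7).* Set $b=0$ and regard Eq. (2) as $Nn$ linear equations for the $Nn$ node values. We compute the modulus of the determinant of this system in two ways.

First leave out the $N_X$ equations with $i\in X$ and $k=n$. The others are unit triangular in all unknowns except $z_X(0)$. After these unknowns are eliminated, the omitted equations read $M_{XX}z_X(0)=0$. The modulus is therefore $D$.

Alternatively, use the sender's equation to replace $z_{l_k}(k-1)$ by $y_{l_kk}$ in the other equations of spike $k$. These row operations do not change the determinant. Dividing each equation with $i\in X$ by $-a_{ik}$ then gives the matrix $I-P$. So
$$
D=|\det(I-P)|\prod_{i\in X}\prod_ka_{ik}.
$$
The next formula shows that $\det(I-P)>0$.

*Proof of Eq. (8).* List the nodes in any order. Let $r_x$ be the probability that a walker from node $x$ returns to $x$ before it leaves the window or visits a node listed before $x$. Then
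$$
\det(I-P)=\prod_x(1-r_x). \tag{17}
$$
To see this, let $U$ consist of $x$ and the nodes listed after it, and let $P_U$ be the restriction of $P$ to $U$. By Cramer's rule,
$$
\frac{\det(I-P_{U\setminus\{x\}})}{\det(I-P_U)}=\big[(I-P_U)^{-1}\big]_{xx}=\frac1{1-r_x},
$$
and the product telescopes. Eq. (17) gives the upper bound in Eq. (8). The three lower bounds come from three orders.

First list the nodes by increasing $k$, with the sender's node first for each $k$. Consider a node $(i,k)$ with $i\ne l_k$. Its jump leads to an earlier listed node, and so does its step if $i\in L$. If $i\in X$, a walker that steps forward can come back to spike $k$ only on a concave neuron. From there, both moves lead to earlier listed nodes. So $r_{(i,k)}=0$.

The sender's node also has $r=0$ if $l_k\in L$. If $l_k\in X$, a returning walker must come back to spike $k$ at some node $(j,k)$ with $j\in L$. It must then jump at once, because a step would take it to spike $k-1$. Hence
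$$
1-r_{(l_k,k)}\ge1-\max_{j\in L}p_{jk}=\exp\Big(-\max_{j\in L}|\ln a_{jk}|\Big). \tag{18}
$$
This gives the first term in Eq. (5). Time reversal gives the second.

For the third term we use a random order, a device also employed in ref. [21]. List the neurons in a uniformly random order. On each neuron, list the nodes starting from the end towards which the walker steps. A step from $x=(i,k)$ then leads to an earlier listed node or out of the window. So $r_x=p_xq_x$, where $q_x$ is the probability of a permitted return after the jump.

Any returning path visits at least $g_i-1$ other neurons, and it is permitted only if all of them are listed after $i$. For a fixed path, this has probability at most $1/g_i$. The average of $q_x$ over the orders is thus at most $1/g_i$. By concavity,
$$
\ln(1-p_xq_x)\ge q_x\ln(1-p_x)=-q_x|\ln a_{ik}|.
$$
Sum over $x$ and average over the orders. Since $\sum_k|\ln a_{ik}|=|G_i(T)|$, this gives the third term. Eq. (9) follows from Eqs. (7) and (8) by the ergodic theorem. ∎

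### D. Weakly coupled networks

Assume Eq. (13). In a closed time interval of length $t$, neuron $i$ receives a total inhibition of at most
$$
c_i\Big(1+\frac{t}{\min_jT_j}\Big)\le c_i+\frac{f_*t}{2}.
$$
As long as $V_i\ge-c_i$, the drift adds at least $f_*t$. Starting from a nonnegative value, such as the reset, $V_i$ can therefore never fall below $-c_i$. Each spike removes one unit of voltage, so the long-term rate is at least $f_*/2$.

*Proof of Proposition 1.* Put $c=|C|$ and keep all other parameters fixed. For the XIF neuron, $0\le\ln a\le\ln[2/(2-c)]$. For an LIF neuron,
$$
|\ln a|=\ln\Big(1+\frac{c}{2-V}\Big)\le c.
$$
Thus all $\lambda_i^{\mathrm{mf}}$ are $O(c)$, and Eq. (3) gives $\rho_i=\rho_{\mathrm{free},i}-O(c)>0$. For small $c$, Eq. (13) holds, so all voltages are at least $-(N-1)c$. Every input to an LIF neuron therefore has $|\ln a|\ge c/2-O(c^2)$.

After a reset, the first input to the XIF neuron is effective. Since all neurons fire, $\Lambda_{\mathrm{mf}}>0$.

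The spread $\max_iz_i-\min_iz_i$ is a norm on perturbations modulo time shifts. Eq. (2) multiplies each difference $z_i-z_{l_k}$ by $a_{ik}$, so the spread is multiplied by at most $\max_{i\ne l_k}a_{ik}$. At an LIF spike, this factor is the gain of the XIF neuron. At an XIF spike, it is the largest LIF gain. All nontrivial LEs are thus at most
$$
\frac c2\big[(N-1)\rho_{\mathrm{free},L}-\rho_{\mathrm{free},X}\big]+O(c^2),
$$
which is negative for small $c$. ∎

### E. Entropy production

Volumes in this appendix refer to phase coordinates, and $H$ denotes Shannon entropy with respect to $\mu$.

*Proof of Theorem 3(a).* Fix a cylinder and the initial concave phases. By (A1) and (A2), the map $\phi_X(0)\mapsto\phi_X(T)$ on this slice is Lipschitz and injective, and its Jacobian determinant has modulus $D_T$. By the area formula, the integral of $D_T$ over the slice is at most the volume of the convex factor of $\Omega$. Integration over $\phi_L(0)$ shows that the integral of $D_T$ over any cylinder is at most $\operatorname{vol}\Omega$.

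Multiplying by $\pi_T(w)$ and summing over the cylinders gives
$$
\int\pi_T(w_T(\phi))\,D_T(\phi)\,d\phi\le\operatorname{vol}\Omega.
$$
The set on which Eq. (12) fails thus has volume at most $T^{-2}\operatorname{vol}\Omega$. The Borel–Cantelli lemma finishes the proof.

*Proof of Theorem 3(b).* Fix an integer $\tau$. Let $F=F^\tau$, let $\beta$ be the finite partition into cylinders of duration $\tau$, and let $\alpha_r$ be the partition into dyadic cubes of side $2^{-r}$. Then
$$
h_\mu(F,\alpha_r)\le H(F^{-1}\alpha_r\mid\alpha_r)\le H(\beta\mid\alpha_r)+H(F^{-1}\alpha_r\mid\alpha_r\vee\beta).
$$
The $\alpha_r$ increase to the Borel $\sigma$-algebra. As $r\to\infty$, the left side therefore tends to $\tau h_{\mathrm{KS}}$ and $H(\beta\mid\alpha_r)$ tends to zero.

Let $\phi$ be any point in an element of $\alpha_r\vee\beta$. For large $r$, (A1) places the image of that element within distance $2^{-r}$ of an affine image of the cube, with linear part $M_\tau(\phi)$. The image thus meets at most $c_N\prod_i\max(1,\sigma_i)$ cubes. By Eq. (6), this number is at most $c_N'D_\tau(\phi)$, where the constants depend only on $N$. Hence
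$$
\tau h_{\mathrm{KS}}\le\ln c_N'+\int\ln D_\tau\,d\mu.
$$
Divide by $\tau$ and let $\tau\to\infty$. Theorem 2 and bounded convergence give $h_{\mathrm{KS}}\le\Lambda$.

*Proof of Theorem 3(c).* For a physical state, the itinerary and the gains over a fixed duration depend continuously on the initial condition at $\mu$-almost every point. By weak convergence, time averages of bounded continuous functions of these data converge on the basin to their $\mu$-averages. The same holds for $T^{-1}\sum_kg_k$ if $g_k$ is a continuous function of the senders and gains of spikes $k,\dots,k+m$. Indeed, up to $O(1/T)$ this is the time average of $\sum_{t<t_k\le t+1}g_k$.

We first show that, at almost every point of the basin,
$$
\limsup_{T\to\infty}T^{-1}\ln D_T\le h_{\mathrm{KS}}, \tag{19}
$$
where $T$ runs over the integers. Fix an integer $\tau$ and a positive rational probability distribution $\nu$ on the finite set of itineraries of duration at most $\tau$, including the empty one. With $n=\lfloor T/\tau\rfloor$, let $\pi_T$ be the law of the concatenation of $n+2$ independent samples from $\nu$.

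For each $s\in[0,\tau)$, cut $(0,T]$ into $(0,s]$, then $n-1$ intervals of length $\tau$, and two final intervals of length at most $\tau$. This gives
$$
-\ln\pi_T(w_T)\le-\sum_{j=0}^{n-2}\ln\nu\big(w_\tau(F^{s+j\tau}\phi)\big)+O(1).
$$
Average over $s$ and apply part (a) to the countably many pairs $(\tau,\nu)$. The left side of Eq. (19) is then at most $-\tau^{-1}\int\ln\nu(w_\tau)\,d\mu$. The infimum over $\nu$ is $H(w_\tau)/\tau$. Since $w_\tau$ is determined by $\tau$ successive itineraries of unit duration, $\limsup_\tau H(w_\tau)/\tau\le h_{\mathrm{KS}}$. This proves Eq. (19).

By Eqs. (7) and (8), $\liminf T^{-1}\ln D_T\ge\Lambda_{\mathrm{mf}}-\Delta$ on the basin. The basin has positive volume, so the first claim follows.

Now let $\mu$ be connected. By Eq. (19) and part (b), it suffices to show that $T^{-1}\ln D_T\to\Lambda$ on the basin. Suppose that the first alternative in (B1) holds. The second is treated in the same way with the reversed order of nodes.

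Use Eq. (17) with the nodes listed by increasing $k$. Only the return probabilities $r_k=r_{(l_k,k)}$ with $l_k\in X$ occur. Let $r_k^{(m)}$ be the same probability in a window that ends with spike $k+m$. Let $e_k^{(m)}$ be the probability that the walker from $(l_k,k)$ passes beyond spike $k+m$ before it reaches spike $k-1$. Both are continuous functions of the senders and gains of spikes $k,\dots,k+m$.

Except for the last $m$ spikes of the window, $0\le r_k-r_k^{(m)}\le e_k^{(m)}$. By Eq. (18), $r_k\le p_*$, where $p_*<1$ is a uniform bound on the jump probabilities. So, for every trajectory,
$$
\Big|\ln D_T-\sum_{i\in X}G_i(T)-\sum_{k:\,l_k\in X}\ln\big(1-r_k^{(m)}\big)\Big|\le\frac1{1-p_*}\sum_{k:\,l_k\in X}e_k^{(m)}+O(m).
$$
After division by $T$, each of the three sums has the same limit on the basin as on $\mu$-typical trajectories. On the latter, $T^{-1}\ln D_T\to\Lambda$. On the basin we therefore have
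$$
\limsup_{T\to\infty}\big|T^{-1}\ln D_T-\Lambda\big|\le\frac2{1-p_*}\int\sum_{0<t_k\le1,\ l_k\in X}e_k^{(m)}\,d\mu.
$$
By (B1), the walker almost surely reaches spike $k-1$ after finitely many moves. So $e_k^{(m)}\to0$ as $m\to\infty$, $\mu$-almost surely, and the right side tends to zero by bounded convergence. ∎

### F. Random networks

In the proof of Theorem 4, $c$ denotes constants that depend only on the fixed parameters. Choose $K_0\ge8$ so large that $|C|\le1$, that the XIF drift is positive on $[v+C,1]$, and that $\sqrt K/c\le f_i\le c\sqrt K$ on $[0,1]$.

*A property of the graph.* Let $s=\lceil4N\ln K/K\rceil$. For given disjoint sets $U,U'$ of $s$ neurons each, the probability that no synapse leads from $U$ to $U'$ is at most $e^{-Ks^2/N}$. Since $eN/s\le K$ and $Ks/N\ge4\ln K$, the probability that any such pair exists is at most
$$
\Big(\frac{eN}{s}\Big)^{2s}e^{-Ks^2/N}\le K^{-2s}\le e^{-8N\ln^2K/K}\le e^{-8\ln^2N}.
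$$
The last step uses that $\ln^2K/K$ decreases for $K\ge8$. From now on, assume that no such pair exists.

*A bound on all firing rates.* Let $\tau_0=|C|/\max_i\max_{[0,1]}f_i$, so that $\tau_0\ge1/(cK)$. A spike leaves its sender and all its targets at voltages of at most $1-|C|$, whether or not it is blocked. None of them can fire less than $\tau_0$ later.

Suppose that a half-open interval of length $\tau_0$ contains $2s$ spikes. Their senders are distinct, and no synapse leads from the first $s$ of them to the last $s$. This has been excluded. Each such interval therefore contains at most $2s-1\le10N\ln K/K$ spikes, and every trajectory satisfies
$$
\sum_in_i(T)\le cN\ln K\,(T+1). \tag{20}
$$

*Proof of Theorem 4(a).* We have $|\gamma_X|T_X\le c/\sqrt K$. Eqs. (3) and (20) give
$$
\Big(N_X|\gamma_X|-cN\frac{\ln K}{\sqrt K}\Big)T-O(1)\le\sum_{i\in X}G_i(T)\le N_X|\gamma_X|T+O(1),
$$
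where the $O(1)$ terms do not depend on $T$. Each LIF gain satisfies $|\ln a|\le\gamma_L|C|/f_L(1)\le c/K$, so
$$
\Delta_T\le cN\frac{\ln K}{K}(T+1).
$$
Theorems 2 and 3 now give all claims of part (a).

*Proof of Theorem 4(b).* Voltage perturbations are $\delta V_i=f_i(V_i)z_i$ and have the same LEs as phase perturbations. Between spikes they obey $\delta\dot V_i=-\gamma_i\delta V_i$. By Eq. (2), a spike of neuron $l$ acts on them by the matrix
$$
I+ue_l^\top,\qquad u_i=\frac{f_i(V_i^+)-f_i(V_i^-)}{f_l(1)},
$$
where $e_l$ is the $l$th unit vector. Its inverse is $I-[f_l(1)/f_l(0)]\,ue_l^\top$.

Let $K_l$ be the outdegree of neuron $l$. Both matrices have Euclidean norm at most $1+\eta_l$, where
$$
\eta_l=c\big(K^{-1/2}+K^{-1}\sqrt{K_l}\big).
$$
Both fix a hyperplane pointwise, so each has at most one singular value above $1$. The spike therefore changes the logarithm of a volume of any dimension by at most $\eta_l$.

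Put $\varepsilon=\sum_l\rho_l\eta_l$. We have $\sum_l\rho_l\le cN\ln K$ by Eq. (20), as well as $\rho_l\le c\sqrt K$ and $\sum_lK_l=NK$. The Cauchy–Schwarz inequality gives
$$
\sum_l\rho_l\sqrt{K_l}\le\Big(\sum_l\rho_l\Big)^{1/2}\Big(\sum_l\rho_lK_l\Big)^{1/2}\le cNK^{3/4}\sqrt{\ln K}.
$$
Hence $\varepsilon\le cNK^{-1/4}\sqrt{\ln K}$. By part (a), the deficit $d=N_X|\gamma_X|-\Lambda$ obeys a bound of the same form.

Let $E$ be a sum of Oseledets subspaces, with orthogonal projector $\Pi$. Between spikes, the logarithm of the volume on $E$ changes at the rate $-\sum_i\gamma_i\Pi_{ii}$. The sum $\lambda(E)$ of the LEs on $E$ thus satisfies
$$
\Big|\lambda(E)+\sum_i\gamma_i\langle\Pi_{ii}\rangle\Big|\le\varepsilon. \tag{21}
$$
Here $\Pi_{ii}\ge0$ and $\sum_i\Pi_{ii}=\dim E$.

By Theorem 1, $\lambda_{N_X}\ge0\ge\lambda_{N_X+1}$, so $\Lambda=\sum_{i\le N_X}\lambda_i$. Apply Eq. (21) to the subspace with LEs above $|\gamma_X|$, to the subspace with LEs below $-\gamma_L$, and to the whole space. With $x_+=\max(x,0)$, this gives
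$$
\sum_i(\lambda_i-|\gamma_X|)_+\le\varepsilon,\qquad\sum_i(-\gamma_L-\lambda_i)_+\le\varepsilon,\qquad\sum_{i>N_X}(\lambda_i+\gamma_L)\le d+\varepsilon. \tag{22}
$$
Since $|x|=2x_+-x$, the two sums in Eq. (15) are at most $d+2\varepsilon$ and $d+3\varepsilon$.

The unstable subspace has dimension at most $N_X$ and exponent sum $N_X|\gamma_X|-d$. The stable subspace has dimension at most $N_L$ and, by Eq. (22), exponent sum at most $-N_L\gamma_L+d+\varepsilon$. Applying Eq. (21) to these two subspaces yields
$$
(|\gamma_X|+\gamma_L)\sum_{j\in L}\langle\Pi^u_{jj}\rangle\le d+\varepsilon,\qquad(|\gamma_X|+\gamma_L)\sum_{i\in X}\langle\Pi^s_{ii}\rangle\le d+2\varepsilon.
$$
This proves Eq. (16). ∎

*Proof of Proposition 2.* A given directed cycle of length $m$ is present with probability $[K/(N-1)]^m$. The expected number of neurons on cycles of length at most $g$ is therefore at most
$$
\sum_{m=2}^gN(N-1)^{m-1}\Big(\frac K{N-1}\Big)^m\le4K^g.
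$$
For $g=\lfloor\ln N/(2\ln K)\rfloor$, this is at most $4\sqrt N$. By Markov's inequality, with probability at least $1-4\ln N/\sqrt N$ there are at most $N/\ln N$ such neurons. All others have $g_i>\ln N/(2\ln K)$, so
$$
\sum_i\frac1{g_i}\le(1+2\ln K)\frac N{\ln N}.
$$
Eq. (3) gives $|\lambda_i^{\mathrm{mf}}|\le|\gamma_i|$. The claim now follows from Eq. (9) and the third term in Eq. (5). ∎
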